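# The price of signaling from both sides in random matching markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that applicants and firms can both send signals, and that every signal leads to an interview. We ask how many signals per agent are needed for a *perfect interim stable* matching, in which no two agents regret not having met, if nothing is assumed about the shape of the interview shocks. We work in the balanced single-tiered random market of Allman, Ashlagi, Saberi and Yu, with $n$ agents per side and shocks that are non-negative with a fixed probability $p>0$. They showed that $O(\log^2 n)$ signals suffice if one side signals, and also if both sides signal and the shocks are log-concave.

We show that the worst-case threshold for both-side signaling is $\exp\big((1+o(1))\sqrt{(\log n)/p}\big)$. Above it, both optimal stable matchings are perfect interim stable with high probability, for all score distributions. We prove this up to $n^{3/4}$ signals, beyond which it was known. Between $\log^2 n$ and the threshold there are distributions, depending on $n$, for which with high probability no stable matching is perfect interim stable. Success is also not monotone in the number of signals. With normal pre-interview scores and Student-$t$ shocks with more than four degrees of freedom, the mechanism succeeds, fails, and succeeds again as the number of signals grows through powers of $\log n$.

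## 1 Introduction

Interviews are expensive, and a large labor market can hold only a small share of the possible ones. Preference signals offer a simple way to choose them: each participant names a few partners, and the named pairs meet. In residency matching and in the job market for economists, it is the candidates who send signals. A designer may be tempted to give signals to employers as well. Doing so treats the two sides alike and only adds interviews.

Allman, Ashlagi, Saberi and Yu (2025) evaluate such mechanisms by interim stability, which forbids blocking pairs even among agents who never met. Consider a balanced market with $n$ agents per side, in which an interview maintains or improves a first impression with probability $p$. They prove that $8p^{-1}\log^2 n$ signals per applicant suffice when only applicants signal, whatever the distribution of the interview shocks. They obtain the same budget when both sides signal, provided the shocks have a log-concave density or a large atom at the top of their support. Without a shape assumption, their argument needs more than $n^{3/4}$ signals.

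This paper asks what both-side signaling costs when the shape of the shocks is unknown. The cost turns out to exceed every power of $\log n$ and to be smaller than every power of $n$. The difficulty comes from interviews that occasionally go very well.

### 1.1 Model overview

Each agent has independent pre-interview scores for the agents on the other side and signals the best $d$ of them. A pair interviews if either member signals the other. An interview adds an independent shock to each member's score. A stable matching is then formed among the pairs that interviewed. It is perfect interim stable if no other pair would block it on the basis of pre-interview scores.

### 1.2 Contributions

Our main result determines the number of signals that protects against all score distributions.

**Theorem (Informal).** *Consider both-side signaling in a balanced market with $\log^2 n\le d\le n^{3/4}$, and fix $p\in(0,1]$ and $\delta\in(0,1)$. The following statements hold with high probability.*

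- *If $\log d\ge(1+\delta)\sqrt{(\log n)/p}$, both optimal stable matchings are perfect interim stable, for all score distributions with this $p$.*
- *If $\log d\le(1-\delta)\sqrt{(\log n)/p}$, then for some score distributions with this $p$, depending on $n$ and $d$, no stable matching is perfect interim stable.*
- *For standard normal pre-interview scores and Student-$t$ shocks with six degrees of freedom, both optimal stable matchings are perfect interim stable at $d=\log^3 n$ and at $d=\log^5 n$. No stable matching is perfect interim stable at $d=\log^{3.5}n$.*

These statements follow from a success criterion and a failure criterion for given distributions. Roughly, let $m$ be the expected number of interviews, requested by the other side, that an agent ends up preferring to nearly all of its own signals. For $d\ge\log^{2+\delta}n$, the mechanism can fail only if

$$(1-o(1))\log^2\!\big(d/\log^2 n\big)\;\le\; m\;\le\;(1+o(1))\,(\log n)/p .$$

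The worst-case threshold is the value of $d$ at which this window closes.

### 1.3 Literature review

**Signals and interviews.** Coles et al. (2013) study strategic preference signaling. Ashlagi et al. (2025) and Babaioff et al. (2026) design interview schedules that reach interim stability with polylogarithmic and, adaptively, constant numbers of interviews per agent in their respective models. We keep the mechanism fixed and vary the distributions. Manjunath and Morrill (2023) show, in a different model, that additional interview capacity can harm applicants. Peng and Garg (2024) find that light-tailed and long-tailed evaluation noise lead to opposite outcomes in many-to-one markets.

The closest work is Allman et al. (2025), whose model we adopt. Their failure result for both-side signaling (their Theorem 3) concerns $d=o(\log n)$ without shocks. The failures found here persist at budgets where one-side signaling succeeds.

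**Deferred acceptance in random markets.** The comparison with coupon collecting is due to Wilson (1972), and Immorlica and Mahdian (2005) use unmatched agents to control rejection chains. Letting one proposer enter last is a standard device (Ashlagi et al., 2021; Potukuchi and Singh, 2024). For uniformly random preferences on a random graph, perfect stable matchings appear at degree $\log^2n$ (Kanoria et al., 2020; Potukuchi and Singh, 2024).

Under both-side signaling, the two sides' rankings of a pair are dependent. To handle this we borrow a framework from the proof of Theorem 6 of Allman et al.: separate the proposals by who signaled, condition on degrees, stop the algorithm at atypical events, and estimate the chance that a proposal is retained. We also use a switching argument in the style of McKay and Wormald (1990). The new ingredients are the dichotomy in $m$, which removes the need for a shape assumption, and the matching lower bound.

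### 1.4 Notation and paper organization

Logarithms are natural, and $L=\log n$. An event holds with high probability if its probability tends to one as $n\to\infty$. Inequalities are asserted for sufficiently large $n$. We write $f\asymp f'$ if the ratio stays between two positive constants.

Section 2 gives the model and Section 3 the results. Section 4 explains the idea of the proofs, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Model setup and key concepts

There are $n$ applicants and $n$ firms, all with the same intrinsic value, which we normalize to zero. For each agent $i$ and each agent $k$ on the other side, $i$ has a pre-interview score $B_{i,k}$ and an interview shock $A_{i,k}$.

**Assumption 1.** All these variables are independent. The pre-interview scores have a common continuous law $\mathbb B$, and the shocks have a common law $\mathbb A$. The laws may depend on $n$. The probability $p=\mathbb P\{A\ge0\}$ is at least a fixed constant $p_0>0$.

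**Definition 1 (Interview graph).** Under both-side signaling, every agent signals the $d$ partners for whom its pre-interview score is highest. The interview graph $H$ consists of the pairs in which at least one member signals the other. The interim utility of $i$ for $k$ is $B_{i,k}+A_{i,k}$ if the pair is in $H$, and $B_{i,k}$ otherwise. Every partner is preferred to being unmatched.

**Definition 2 (Interim stability).** A pair is *interim blocking* for a matching if each member has higher interim utility for the other than for its assignment. A matching contained in $H$ is *stable* if no pair in $H$ is interim blocking. It is *perfect interim stable* if no pair at all is interim blocking.

We use two tail functions. Let $\rho=d/n$, let $B\sim\mathbb B$ and $A\sim\mathbb A$ be independent, and choose $b$ with $\mathbb P\{B>b\}=\rho$. Put

$$h(z)=\mathbb P\{B+A>z\},\qquad g(z)=\mathbb P\{B+A>z\mid B>b\}.$$

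Thus $h$ describes an agent's utility for a partner who signals it, and $g$ approximately describes its utility for a partner whom it signals. Both functions are continuous and nonincreasing, and

$$\rho\, g\le h\le g. \tag{1}$$

## 3 Main results and discussions

### 3.1 Market with given score distributions

**Definition 3 (Upsets).** Let $x=1/(L\log L)$ and choose $u_*$ with $g(u_*)=x$. An *upset* for an agent is a partner who signals it and for whom its post-interview utility exceeds $u_*$. The expected number of upsets per agent is $m=d\,h(u_*)$.

The first theorem shows that the mechanism works if upsets are either frequent or rare.

**Theorem 1 (Effectiveness of both-side signaling).** *Fix $\delta\in(0,1)$ and let $L^{2+\delta}\le d\le n^{3/4}$. Suppose that for each $n$ either*

$$m\ge(1+\delta)\,L/p\qquad\text{or}\qquad m\le(1-\delta)\log^2(d/L^2).$$

*Then, with high probability, the applicant-optimal and the firm-optimal stable matchings on $H$ are both perfect interim stable.*

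The next theorem gives failure at intermediate frequencies.

**Theorem 2 (Failure of both-side signaling).** *Fix $\delta\in(0,1)$ and $C\ge1$, and let $L^2\le d\le n^{3/4}$. Suppose there are levels $v_0\le v\le u$, possibly depending on $n$, such that*

1. *$g(v_0)\to1$ and $\mathbb P\{B>v\}\ge n^{-\delta/10}$;*
2. *$d\,h(u)\ge(1+\delta)\log^2d$, and $g\le Ch$ on $[u,\infty)$;*
3. *$d\,h(v_0)\,g(v)\le(1-\delta)L$.*

*Then, with high probability, there are at least $n^{\delta/2}$ disjoint pairs that are interim blocking for every stable matching on $H$.*

Condition 2 says that each agent has more than $\log^2 d$ exceptional interviews on average, and that these depend little on first impressions. Condition 3 says that the total number of incoming signals that can compete with an agent's own signals is nevertheless at most logarithmic.

The proofs of Theorems 1 and 2 are in Appendix C.

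### 3.2 Market with worst-case score distributions

The two criteria meet at a single threshold.

**Theorem 3 (Worst-case number of signals).** *Fix $p\in(0,1]$ and $\delta\in(0,1)$.*

- *Let $\exp\big((1+\delta)\sqrt{L/p}\big)\le d\le n^{3/4}$. For all laws satisfying Assumption 1 with $\mathbb P\{A\ge0\}\ge p$, both optimal stable matchings are perfect interim stable with high probability.*
- *Let $L^2\le d\le\exp\big((1-\delta)\sqrt{L/p}\big)$. There are laws with $\mathbb P\{A\ge0\}=p$, depending on $n$ and $d$, for which with high probability at least $n^{\delta/4}$ disjoint pairs are interim blocking for every stable matching.*

The range $d>n^{3/4}$ is treated without a shape assumption in the proof of Theorem 6 of Allman et al. (2025).

By their Theorem 4, signaling by applicants alone yields a perfect interim stable matching with high probability once $d\ge8L^2/p$. From that budget up to the threshold, adding the firms' signals can therefore destroy interim stability. This happens even for $p=1$, when no interview ever disappoints.

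**Remark 1.** Given a sequence $d=d(n)$ in the second range of Theorem 3, there is a single pair of laws, independent of $n$, for which the same conclusion holds along a subsequence of market sizes.

### 3.3 Market with normal scores and heavy-tailed shocks

Failure also occurs for familiar fixed distributions.

**Corollary 1 (More signals can hurt).** *Let $\mathbb B$ be standard normal and let $\mathbb A$ be Student's $t$ with a fixed number $\nu>2$ of degrees of freedom. Fix $\delta\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $\nu$ and $\delta$, such that the following hold with high probability.*

- *If $L^{2+\delta}\le d\le c_1L^{\nu/2}\log^2L$, both optimal stable matchings are perfect interim stable.*
- *If $\max\{L^2,\,c_2L^{\nu/2}\log^2L\}\le d\le c_1L^{\nu/2+1}$, no stable matching is perfect interim stable.*
- *If $c_2L^{\nu/2+1}\le d\le n^{3/4}$, both optimal stable matchings are perfect interim stable.*

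For $\nu>4$ and small $\delta$, all three ranges are nonempty. For $\nu=3$, the failure range contains the budget $8L^2/p=16L^2$, so the shape assumption in Theorem 6 of Allman et al. cannot be dropped. Since $\nu$ is arbitrary, no fixed power of $\log n$ works for all fixed laws.

The proofs of Theorem 3, Remark 1 and Corollary 1 are in Appendix D.

## 4 Proof sketch using two kinds of proposals

This section is heuristic and ignores factors of $\log n$ that multiply $d$.

Suppose that an interview is exceptional with probability $m/d$, in which case the partner overtakes all of the agent's ordinary signals. Otherwise the interview changes little. Run applicant-proposing deferred acceptance (DA). Call a proposal *incoming* if it follows a signal sent by the firm, and let $t$ be the number of incoming proposals per firm.

A firm that has received an incoming proposal holds someone at least as good as one of its own top choices. It accepts an applicant it did not signal only after an exceptional interview. A fraction $e^{-t}$ of the firms receive no incoming proposal and remain easy to satisfy. An applicant is therefore rejected at all of her $pd$ own signals with non-negative shocks with probability about

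$$\exp\big(-p\,(m+de^{-t})\big).$$

Some applicant is rejected in this way when $pm<L$ and $t>\log d$.

It remains to find the final value of $t$. An incoming proposal succeeds with probability about $1/t$. Hence a fraction $e^{-m/t}$ of the applicants run out of upsets and turn to their own $d$ signals. Their proposals reach every firm, and so end the algorithm, once $de^{-m/t}$ becomes large. Thus DA stops at $t\approx m/\log d$.

Failure therefore requires $\log^2d<m<L/p$. This is possible exactly when $\log d<\sqrt{L/p}$.

## 5 Conclusion

In a balanced market, the guarantee for one-side signaling depends on the shocks only through $p$. Both-side signaling is sensitive to their tail. In the worst case it needs $\exp\big((1+o(1))\sqrt{(\log n)/p}\big)$ signals, and raising the budget can turn success into failure. These results are asymptotic, and we make no claim about the size of the effect in markets of realistic size.

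Our criteria do not classify every distribution inside the window left open by Theorem 1. It also remains open whether one fixed pair of laws attains the worst case for all large $n$, and how imbalance or tiers move the threshold.

## A Preliminary facts

**Lemma 1 (Freedman, 1975).** *Let $(X_k)$ be a martingale with $X_0=0$. Suppose its increments are at most $c$ in absolute value and its conditional variances sum to at most $V$. Then, for $\xi>0$,*

$$\mathbb P\{\max_k|X_k|\ge\xi\}\le2\exp\big(-\xi^2/(2V+c\xi)\big).$$

This applies to a centered binomial variable, with $c=1$ and $V$ equal to the binomial mean. In particular,

$$\mathbb P\{\mathrm{Binom}(\lceil3nL\rceil,2/n)\ge30L\}\le n^{-3}. \tag{2}$$

We also use a standard coupling. Adapted indicators whose conditional means are all at most $q$ can be coupled below independent Bernoulli($q$) variables. If the conditional means are all at least $q$, they can be coupled above them.

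**Lemma 2 (Gale and Shapley, 1962; McVitie and Wilson, 1971).** *With strict preferences, the set of proposals made in applicant-proposing DA does not depend on their order. The outcome is stable, and every applicant weakly prefers it to every other stable matching.*

## B Deferred acceptance on the interview graph

Throughout this appendix, $L^2\le d\le n^{3/4}$. Put

$$\kappa=(\log L)^{-1/4},\qquad \varepsilon=\sqrt\kappa,\qquad\Lambda=L\sqrt{\log L}.$$

We write $X\approx\mu$ if $|X-\mu|\le4\kappa\mu+\Lambda$. All estimates in this appendix are uniform in the score laws.

### B.1 Slots and lists

Sample the shocks of all pairs in advance. The *slots* of an agent are its $n$ pairs $(B,A)$, with the names of the partners removed. The *value* of a slot is $B+A$. A slot is *marked* if its $B$ is among the agent's $d$ largest. Almost surely there are no ties. Given the slots, the $2n$ bijections from slots to partners are independent and uniform.

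An applicant's *list* consists of her slots that correspond to neighbors in $H$, in decreasing order of value. Its members are called *entries*. An entry is *incoming* if the firm signals her, whether or not she signals the firm. Otherwise it is *outgoing*. Hence:

- every marked slot of an applicant is an entry, and every outgoing entry is marked;
- an incoming entry corresponds to a marked slot of the firm, and an outgoing entry to an unmarked slot of the firm.

Each firm $j$ appears in exactly $d$ incoming entries. Let $o_j$ be the number of outgoing entries in which it appears.

An entry is *safe* if it is marked and its shock is non-negative. Its value then exceeds the applicant's pre-interview score for every firm she did not signal. Consequently:

> If no applicant is rejected at all of her safe entries, the applicant-optimal stable matching is perfect interim stable. (3)

Let $\mathcal F_0$ be generated by the slots of all agents, the set of incoming entries of each applicant, and the numbers $o_j$. Choose $b_\pm$ with $\mathbb P\{B>b_\pm\}=(1\mp2\kappa)\rho$.

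**Lemma 3 (Regularity).** *Prescribe a bounded number of deterministic levels. With probability $1-O(1/n)$, the following $\mathcal F_0$-measurable statements hold.*

- *(R1) Every applicant has $\approx d$ incoming entries, and $o_j\approx d$ for every firm. In particular, $H$ has maximum degree at most $3d$.*
- *(R2) Every applicant has $\approx pd$ safe outgoing entries and $\approx p\rho d$ safe incoming entries.*
- *(R3) For each prescribed level $z$, every agent has $\approx nh(z)$ slots above $z$ and $\approx dg(z)$ marked slots above $z$. Every applicant has $\approx dh(z)$ incoming entries above $z$.*
- *(R4) Every marked slot has $B>b_-$.*

*Proof.* By Lemma 1, a binomial variable of mean $\mu$ is within $\kappa\mu+\Lambda$ of its mean, except with probability at most $2e^{-\kappa\Lambda/3}=n^{-\omega(1)}$.

A given agent is signaled by each partner with probability $\rho$, independently across partners and of its own scores. So all the counts above, except the number of marked slots above $z$, are binomial. Their means are as stated, up to a factor $1-\rho$.

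The same binomial estimate shows that each agent has fewer than $d$ slots with $B>b_+$ and more than $d$ with $B>b_-$. Its set of marked slots thus lies between these two sets, which gives (R4).

Let $\psi(r)$ be the probability that $B$ is in its top $r$-quantile and $B+A>z$. This function is nondecreasing and concave, with $\psi(0)=0$ and $\psi(\rho)=\rho g(z)$. Therefore

$$(1-2\kappa)\rho g(z)\le\mathbb P\{B>b_\pm,\ B+A>z\}\le(1+2\kappa)\rho g(z). \tag{4}$$

Applying the binomial estimate to the two bounding counts completes (R3). ∎

### B.2 The stopped run

Run DA with the applicants $a_1,\dots,a_n$ entering in this order. A new applicant enters only when every earlier one is held or has exhausted her list.

A proposal reveals the firm of the proposed entry and the corresponding slot of that firm. That slot becomes *used*. A firm always holds its best used slot. Conditional probabilities refer to $\mathcal F_0$ together with the proposals revealed so far. This information determines the next entry to be proposed.

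We track the following quantities.

- The numbers of outgoing and incoming proposals made so far are $ns$ and $nt$.
- For a firm $j$, let $w_j$ be the fraction of its marked slots that are better than all its used slots. Let $y_j$ be the same fraction for its unmarked slots. Let $W$ and $Y$ be the averages of $w_j$ and $y_j$ over firms. All of these are nonincreasing.
- A pair $(w,y)\in[0,1]^2$ is *on the grid* if $wd$ and $y(n-d)$ are integers. For such a pair, $F(w,y)$ is the fraction of firms that have used none of their best $wd$ marked slots and none of their best $y(n-d)$ unmarked slots.

We *halt* the run, making no further proposals, as soon as one of the following occurs.

- (H1) One of (R1)–(R4) fails. In this case we halt at time zero.
- (H2) The number of proposals reaches $3nL$.
- (H3) The number of proposals received by some firm reaches $30L$.
- (H4) For some $(w,y)$ on the grid, with $\theta=tw+sy$, the following fails:

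$$e^{-(1+\varepsilon)\theta-\varepsilon}-n^{-4/5}\;\le\; F(w,y)\;\le\; e^{-(1-\varepsilon)\theta+\varepsilon}+n^{-1/5}. \tag{5}$$

In particular, $s+t\le4L$ throughout.

**Lemma 4 (The next proposal).** *Suppose the run has not halted and $a$ is about to propose. Each firm to which she has not yet proposed receives the proposal with conditional probability $(1+O(\kappa))/n$. Given the firm, the revealed slot is uniform among its unused marked slots if the proposal is incoming, and among its unused unmarked slots if it is outgoing.*

*Proof.* A *labeling* assigns a firm to every entry. We require that no list repeats a firm, and that firm $j$ labels $d$ incoming and $o_j$ outgoing entries.

Fix a labeling and, for each firm, an injective assignment of slots of the appropriate kind to the entries it labels. These data extend to the $2n$ bijections in

$$\prod_a(n-|\text{list of }a|)!\ \prod_j(n-d-o_j)!$$

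ways, a number determined by $\mathcal F_0$. Hence, given the history, the labeling is uniform among those consistent with it, and the remaining slot assignments are uniform. This proves the second assertion.

Fix a firm $j$ to which $a$ has not proposed, and any unrevealed entry $e$ of $a$. Let $r_j$ be the number of unrevealed entries of the same kind as $e$ that must be labeled $j$. Let $r$ be the total number of unrevealed entries of that kind. By (R1) and (H3), $r_j=(1+O(\kappa))d$ and $r=(1+O(\kappa))nd$.

Let $\Omega_e$ be the set of consistent labelings in which $e$ has label $j$. Let $\Omega_0$ be the set of those in which $j$ is absent from the list of $a$.

Start from a labeling in $\Omega_e$. Choose unrevealed entries $e',e''$ of the same kind as $e$, with owners $a',a''$ and labels $j',j''$. Require that $j''$ is absent from the list of $a$, that $j$ is absent from the list of $a'$, and that $j'$ is absent from the list of $a''$. These conditions make the three owners distinct. Changing the labels of $(e,e',e'')$ from $(j,j',j'')$ to $(j'',j,j')$ gives a labeling in $\Omega_0$. Each condition excludes at most $9d^2$ entries, so there are $(1-O(d/n))r^2$ such moves.

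Conversely, start from a labeling in $\Omega_0$, and let $j''$ be the label of $e$. An inverse move chooses $e'$ with label $j$, which can be done in $r_j$ ways. It then chooses $e''$ so that its label is absent from the list of $a'$ and $j''$ is absent from the list of its owner. This can be done in $(1-O(d/n))r$ ways.

Double counting gives $|\Omega_e|=(1+O(\kappa))|\Omega_0|/n$. The set $\Omega_0$ and the at most $3d$ sets $\Omega_e$ partition the consistent labelings. So $\Omega_0$ has probability $1-O(d/n)$, and the first assertion follows. ∎

A firm has used only $O(L)$ slots. Lemma 4 therefore shows that, at a firm new to the proposer, a given unused slot of the appropriate kind is revealed with probability

$$\frac{1+O(\kappa)}{nd}\ \ \text{(incoming proposal)},\qquad\frac{1+O(\kappa)}{n(n-d)}\ \ \text{(outgoing proposal)}. \tag{6}$$

At most $3d$ firms are not new to the proposer.

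**Lemma 5.** *The run halts with probability $O(1/n)$.*

*Proof.* Lemma 3 handles (H1). Lemma 4 and (2) handle (H3).

DA is over once every firm has received a proposal. A firm that has received none gets the next proposal with probability at least $(1-\varepsilon)/n$. So (H2) has probability at most $n\cdot n^{-3+o(1)}$.

For (H4), fix $(w,y)$ and put $N=nF(w,y)$. A proposal increases $\theta$ by a predictable amount $\Delta\theta\in\{w/n,y/n\}$. By (6), it lowers $N$ by one with conditional probability between $(1-O(\kappa))(N-3d)\Delta\theta$ and $(1+O(\kappa))N\Delta\theta$. Otherwise $N$ is unchanged. Such a decrease raises $\log(n/N)$ by $(1+O(1/N))/N$.

Stop $\log(n/N)$ when $N$ first falls below $n^{1/5}$. Its compensator is at most $(1+\varepsilon)\theta$. As long as $N\ge n^{4/5}$, the compensator is also at least $(1-\varepsilon)\theta$.

The martingale part has increments $O(n^{-1/5})$, and its conditional variances sum to $O(Ln^{-1/5})$. By Lemma 1, it stays within $n^{-1/20}\le\varepsilon$, except with probability $e^{-\Omega(n^{1/10}/L)}$.

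This proves the upper bound in (5) while $N\ge n^{4/5}$, and afterwards that bound is trivial. It proves $F(w,y)\ge e^{-(1+\varepsilon)\theta-\varepsilon}$ up to and including the first time that $N<n^{1/5}$. From then on, the left side of (5) is negative. A union bound over the at most $n^2$ grid points finishes the proof. ∎

### B.3 Acceptance and retention

Stopping times below are never later than the end or the halting of the run.

**Lemma 6.** *The following hold at times when the run has not halted.*

*(a) We have $W\le(1+3\varepsilon)/t+n^{-1/5}$. An outgoing proposal is accepted with conditional probability at least $(1-\varepsilon)(Y-3d/n)$.*

*(b) Suppose an applicant enters when $Y\le\bar Y$ and $W\le\bar W$, where $\bar Y,\bar W=o(1)$ are deterministic. Take a prefix of her list with $k_O$ outgoing and $k_I$ incoming entries. With conditional probability at least*

$$\exp\big(-(1+o(1))(k_O\bar Y+k_I\bar W)\big),$$

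*either all these entries are rejected on arrival or the run halts first.*

*(c) Let $\tau$ be a stopping time at which $t\le T$ and $s\le S$, for deterministic $T$ and $S$. Suppose that at a time no later than $\tau$, with incoming count $t$, an applicant is held by a firm with $w_j\le w$ and $y_j\le y$. She is still held by that firm at time $\tau$ with conditional probability at least*

$$\exp\big(-(1+2\varepsilon)((T-t)w+Sy)\big).$$

*(d) Let $\tau$ be a stopping time, and fix an $\mathcal F_0$-measurable set of entries of one applicant. Suppose that each entry $e$ in the set, whenever it is proposed before $\tau$, has conditional probability at least $q_e$ of being held at $\tau$, where $q_e$ is $\mathcal F_0$-measurable. Then, given $\mathcal F_0$, all these entries are rejected by time $\tau$ with probability at most $\prod_e(1-q_e)$.*

*Proof.* (a) A firm with $w_j\ge k/d$ is counted by $F(k/d,0)$. Hence $W\le d^{-1}\sum_{k=1}^dF(k/d,0)$, and (5) gives the first bound. A proposal is accepted exactly when it reveals a slot better than all the firm's used slots. Summing (6) over these slots gives the second bound.

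(b) By the same summation, outgoing and incoming proposals are accepted with probability at most $(1+\varepsilon)\bar Y$ and $(1+\varepsilon)\bar W$, respectively. Multiply the conditional probabilities of rejection.

(c) By (6), an incoming proposal displaces her with probability at most $\pi_I=(1+\varepsilon)w/n$. An outgoing proposal does so with probability at most $\pi_O=(1+\varepsilon)y/n$. Take the indicator that she is still held, and divide it by $1-\pi_I$ for each later incoming proposal and by $1-\pi_O$ for each later outgoing one. The result is a submartingale started at one. Optional stopping at $\tau$ gives the claim.

(d) An entry is proposed only after all earlier entries have been rejected. Condition successively at the times at which the chosen entries are proposed. ∎

## C Analysis for given score distributions

### C.1 Proof of Theorem 1

By symmetry it suffices to treat the applicant-optimal matching, for which we verify (3). Prescribe the level $u_*$ in Lemma 3. Since $d\ge L^{2+\delta}$, we have $\Lambda=o(dx)$. Passing to subsequences, we may assume that the same alternative holds for all $n$.

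#### Case 1: $m\ge(1+\delta)L/p$

Write $h_*=h(u_*)$, so that $\rho x\le h_*\le x$ by (1). Call a firm's slot *high* if its value exceeds $u_*$. By (R3), at every firm a fraction $(1+o(1))x$ of the marked slots are high. The fraction of unmarked slots that are high is at least $h_*-\rho x-o(h_*)$ and at most $2x$.

Take a grid point with $w,y\in[2x,3x]$. Then $tw+sy\le12Lx=o(1)$ throughout the run. By (5), until the run halts, a fraction $1-o(1)$ of the firms have used no high slot.

A proposal that reveals a high slot at such a firm is accepted. By Lemma 6(c) with $T=S=4L$, it is then held to the end of the stopped run with probability $1-o(1)$. By (6), Lemma 6(d) applies with

$$q_I=(1-o(1))x\quad\text{and}\quad q_O=\max\{0,\ h_*-\rho x-o(h_*)\}$$

for incoming and outgoing entries, respectively. By (R2), the sum of these numbers over the safe entries of any applicant is at least

$$(1-o(1))\,pd\,(q_O+\rho x)-O(\Lambda x)\;\ge\;(1-o(1))\,pm .$$

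So she is rejected at all her safe entries with probability at most $n^{-1-\delta+o(1)}$. A union bound and Lemma 5 give (3).

#### Case 2: $m\le(1-\delta)\log^2(d/L^2)$

Put $D=d/L^2\ge L^\delta$, $K=\log D$ and $\gamma=\delta/20$. We first show that $dY\ge LD^\gamma$ throughout the run, with high probability.

**Step 1: the state when the last applicant enters.** Let $\mathcal E$ be the event that $a_n$ enters before the run halts and that $dY\le LD^{2\gamma}$ at that moment. We claim that $\mathbb P(\mathcal E)\to0$.

Take a grid value $y\in[1/L,2/L]$. Every firm counted by $F(1,y)$ has $y_j\ge y$. On $\mathcal E$, therefore, $F(1,y)\le LY\le D^{2\gamma-1}$. Since $sy\le8$ and $n^{-4/5}\le1/D$, the lower bound in (5) forces $t\ge(1-3\gamma)K$. Lemma 6(a) then gives

$$W\le\frac1{(1-4\gamma)K}.$$

Let $\mathcal G\in\mathcal F_0$ be the event that $a_n$ has at most $(1-10\gamma)K^2$ incoming entries above $u_*$. Their number is binomial with mean $m\le(1-20\gamma)K^2$. As $K\to\infty$, Chebyshev's inequality gives $\mathbb P(\mathcal G)\to1$.

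Let $k=\lfloor LD^{1-2\gamma}\rfloor$. Then $k=o(dx)$, so by (R3) the first $k$ entries of $a_n$ all lie above $u_*$. Moreover, $k\cdot LD^{2\gamma}/d\le1$. On $\mathcal E\cap\mathcal G$, Lemma 6(b) shows that she makes at least $k$ proposals, or the run halts, with conditional probability at least

$$\exp\Big(-(1+o(1))\Big(1+\frac{1-10\gamma}{1-4\gamma}K\Big)\Big)\ge D^{5\gamma-1}.$$

On the other hand, let $R_a$ be the number of proposals that $a$ makes in DA without halting. By Lemma 2, these variables are exchangeable. Hence

$$\mathbb P\Big\{R_{a_n}\ge k,\ \sum_aR_a\le3nL\Big\}\le\frac{3L}k .$$

If the run does not halt, then $\sum_aR_a\le3nL$. Together with Lemma 5, this gives

$$\mathbb P(\mathcal E\cap\mathcal G)\,D^{5\gamma-1}\le3L/k+O(1/n)=O(D^{2\gamma-1}).$$

Thus $\mathbb P(\mathcal E)\le O(D^{-3\gamma})+o(1)\to0$.

**Step 2: the last rejection chain.** Suppose that $dY>LD^{2\gamma}$ when $a_n$ enters. Some firm has not yet received a proposal, and DA ends as soon as it receives one. By Lemma 4, the expected number of remaining proposals in the stopped run is at most $2n$.

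While $dY\ge LD^\gamma$, we have $nY\ge2$. A proposal to firm $j$ then lowers $\log Y$ by at most $2y_j/(nY)$. By Lemma 4, the conditional expected decrease per proposal is at most $4/n$.

The expected total decrease, up to and including the first time that $dY<LD^\gamma$, is therefore at most $8$. Reaching that time requires a decrease of at least $\gamma K$. By Markov's inequality, this has probability at most $8/(\gamma K)\to0$.

Since $Y$ is nonincreasing, Steps 1 and 2 show that $dY\ge LD^\gamma$ throughout the run, with high probability.

**Step 3: no applicant exhausts her safe entries.** By (1), $m\ge d\rho x$, so $d^2\le nL^3\log L$. It follows that $d/n=o(LD^\gamma/d)$. Indeed, this is immediate if $d\le n^{1/3}$, and otherwise $D^\gamma$ is at least a fixed power of $n$.

Stop the run also when $dY<LD^\gamma$. Until then, by Lemma 6(a), each outgoing proposal is accepted with conditional probability at least $LD^\gamma/(2d)$.

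Fix an applicant $a$. A binomial variable with $\lceil pd/2\rceil$ trials and this success probability has mean $\omega(L)$. So with probability at least $1-n^{-3}$, if $a$ makes $\lceil pd/2\rceil$ outgoing proposals, at least $30L$ of these are accepted.

She can be displaced only by a proposal to the firm that currently holds her. By Lemma 4 and (2), she is displaced fewer than $30L$ times, except with probability $n^{-3}$.

By (R2), she has at least $\lceil pd/2\rceil$ safe outgoing entries. If she is rejected at all of them, then each acceptance among her first $\lceil pd/2\rceil$ outgoing proposals was followed by a displacement. This has probability at most $2n^{-3}$. A union bound over applicants, together with Steps 1 and 2 and Lemma 5, gives (3). ∎

### C.2 Proof of Theorem 2

Prescribe the levels $v_0,v,u$ in Lemma 3. Condition 1 gives $v<b$, so $g(v)\ge p_0$. Conditions 2 and 3 then give

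$$\log^2d\le dh(u)\le dh(v)\le dh(v_0)\le L/p_0. \tag{7}$$

In particular, $\log d=O(\sqrt L)$ and $d=n^{o(1)}$.

Let $T=(1+\delta/3)\log d$ and $S=L^{0.9}$, each rounded up to a multiple of $1/n$. Let $\tau$ be the first time at which $t=T$, or $s=S$, or the run ends or halts.

**Step 1: retention of incoming proposals.** Take a grid value $y\in[2h(v_0),3h(v_0)]$. By (7) and $d\ge L^2$, we have $Sy=o(1)$. By (1), $nh(v_0)\ge dg(v_0)$, so $\Lambda=o(nh(v_0))$. Thus (R3) shows that every firm has at least $d/2$ marked slots above $v_0$, and at most $y(n-d)$ unmarked slots above $v_0$.

Consider an incoming proposal made before $\tau$, and let $1\le i\le d/2$. By (5) and (6), with probability at least

$$(1-o(1))\,d^{-1}e^{-(1+\varepsilon)ti/d},$$

it reaches a firm counted by $F(i/d,y)$ and reveals that firm's $i$th best marked slot. The additive errors $n^{-4/5}$ and $3d/n$ are negligible here, because $e^{-T}=n^{-o(1)}$.

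Such a proposal is accepted, and afterwards the firm has $w_j\le i/d$ and $y_j\le y$. Apply Lemma 6(c) and sum over $i$. The proposal is held at time $\tau$ with conditional probability at least a deterministic number

$$q=\frac{1-o(1)}d\sum_{1\le i\le d/2}e^{-(1+2\varepsilon)Ti/d}=\frac{1-o(1)}T .$$

**Step 2: few proposals are made by time $\tau$.** For any level $z$, the number of incoming entries above $z$ on a given list has law $\mathrm{Binom}(n,\rho h(z))$. Apply Lemma 6(d) to these entries and average over $\mathcal F_0$. For each applicant $a$ this gives

$$\mathbb P\{\text{by time }\tau,\ a\text{ proposes to an entry of value at most }z\}\le e^{-q\,d\,h(z)}. \tag{8}$$

If $dh(u)>L^{3/4}$, choose $u_1>u$ with $dh(u_1)=L^{3/4}$. Otherwise put $u_1=u$. Proposals are made only when (R1)–(R4) hold. We bound the expected number that $a$ makes by time $\tau$ in three ranges of values.

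- *Values above $u_1$.* By (R4), (4) and condition 2, these contribute at most $dh(u_1)+2dg(u_1)\le(1+2C)L^{3/4}$.
- *Values in $(u,u_1]$.* By (R3), (7) and condition 2, there are at most $L^2$ such entries. By (8), they contribute at most $L^2e^{-qL^{3/4}}$. This is $o(1)$, because $T=O(\sqrt L)$.
- *Values at most $u$.* Condition 2 gives $q\,dh(u)\ge\log d$. By (8), these contribute at most $3d\cdot d^{-1}=3$.

The expected value of $s$ at time $\tau$ is therefore $O(L^{3/4})=o(S)$. By Markov's inequality and Lemma 5, with high probability the run has not halted by time $\tau$ and $s<S$ at that time. We work on this event.

**Step 3: many applicants end with utility at most $v$.** Let $k=\lceil n^{\delta/2}\rceil$. We claim that, with high probability, at least $2k$ applicants are unmatched or have utility at most $v$ in the applicant-optimal matching.

At time $\tau$, (5) gives $F(1,1)\ge e^{-2S}=n^{-o(1)}$. So $n^{1-o(1)}$ firms are empty, and equally many applicants are not held. All but at most one of these applicants have exhausted their lists or have not entered. If $2k$ have exhausted their lists, the claim holds. Otherwise $n^{1-o(1)}$ applicants have not entered. The run is then not over, so $t=T$.

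Take a grid value $w\in[1-\delta/8,\,1-\delta/9]$. Since $g(v_0)\to1$, (R3) shows that the best $wd$ marked slots of every firm lie above $v_0$. A firm that has used one of them has $y_j\le(1+o(1))h(v_0)$. Since $wT\ge(1+\delta/6)\log d$, (5) bounds the fraction of all other firms by $1/d$. From time $\tau$ on, therefore,

$$Y\le(1+o(1))h(v_0)+1/d,\qquad W\le2/T,$$

where the second bound comes from Lemma 6(a).

By (R3) and (7), an applicant has at most $(1+o(1))dg(v)$ outgoing entries and $O(\Lambda)$ incoming entries above $v$. As $T\ge\log L$, we have $\Lambda/T=o(L)$.

Now apply Lemma 6(b) and condition 3 to each applicant who has not yet entered. Conditionally on the past, with probability at least $n^{-1+\delta-o(1)}$, either she is rejected at all her entries above $v$ or the run halts first. There are $n^{1-o(1)}$ such applicants. Comparison with a binomial variable of mean $n^{\delta-o(1)}$, together with Lemma 5, proves the claim.

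By Lemma 2, the same applicants are unmatched or have utility at most $v$ in every stable matching. By symmetry, with high probability $2k$ firms also have this property.

**Step 4: blocking pairs.** Call a pair $(a,j)$ *promising* if $B_{a,j}>v$ and $B_{j,a}>v$. Pairs are promising independently, each with probability at least $n^{-\delta/5}$. For given sets of $k$ applicants and $k$ firms, the expected number of promising pairs between them is at least $kn^{0.3\delta}$.

By Lemma 1 and a union bound over at most $n^{2k}$ choices, with high probability all such sets span at least $kn^{0.3\delta}/2$ promising pairs. By (R1), at most $3dk=kn^{o(1)}$ of these pairs are in $H$. So any $k$ applicants and $k$ firms contain a promising pair that did not interview.

Apply this $k$ times to the agents from Step 3, removing the chosen pair each time. This yields $k$ disjoint pairs whose members have interim utility above $v$ for each other. Each of these pairs is interim blocking for every stable matching. ∎

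## D Analysis for worst-case and heavy-tailed distributions

### D.1 Proof of Theorem 3

In the first range, $\log^2(d/L^2)\ge(1+2\delta)L/p$. Also $(1-\delta/4)(1+2\delta)\ge1+\delta/4$. Every value of $m$ therefore satisfies one of the alternatives of Theorem 1, with $\delta/4$ in place of $\delta$.

For the second range, put

$$\alpha=\frac{(1-\delta)L}{pd},\qquad\eta=d^{-2}.$$

Take any $M\ge8$, and let $Z$ be exponential with mean one. Consider any laws of the following form.

- With probability $\eta$, $B$ is uniform on $[M,M+1]$. Otherwise it has a continuous law on $[0,M/4]$.
- With probability $1-p$, $A=-1$. With probability $\alpha$, $A=M(2+Z)$. Otherwise $A$ lies in $[0,M/4]$.

We verify the conditions of Theorem 2, with $\delta/2$ in place of $\delta$, at the levels $v_0=M-1$, $v=M$ and $u=2M$.

Since $d=n^{o(1)}$, we have $\rho<\eta$, and so $b\in(M,M+1)$. Hence $g(v_0)=1$, $g(v)=p$ and $\mathbb P\{B>v\}=\eta=n^{-o(1)}$. This gives condition 1.

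Almost surely, a value exceeds $2M$ exactly when its shock comes from the component $M(2+Z)$. Thus $h(u)=\alpha$, and

$$dh(u)=(1-\delta)L/p\ge\frac{\log^2d}{1-\delta}\ge(1+\delta)\log^2d.$$

For $z\ge2M$, we have $h(z)\ge\alpha e^{2-z/M}$ and $g(z)\le\alpha e^{4-z/M}$, because $0\le B\le2M$. So condition 2 holds with $C=e^2$.

Finally, $h(v_0)\le\alpha+\eta$. Hence $dh(v_0)g(v)\le(1-\delta)L+1/d$, which gives condition 3. ∎

### D.2 Proof of Remark 1

The numbers $\alpha$ and $\eta$ above tend to zero with $n$. Choose sizes $n_1<n_2<\cdots$, with corresponding values $\alpha_i$ and $\eta_i$, such that

$$\sum_i(\alpha_i+\eta_i)<p\qquad\text{and}\qquad\sum_{l>i}(\alpha_l+\eta_l)\le n_i^{-3}\ \text{ for all } i.$$

For each $i$, let $B$ be uniform on $[M_i,M_i+1]$ with probability $\eta_i$. With the remaining probability, let it be uniform on $[0,1]$. Let $A$ equal $-1$ with probability $1-p$, equal $M_i(2+Z)$ with probability $\alpha_i$, and equal $0$ otherwise. Choose $M_i\ge8$ inductively, so large that each component of index below $i$ exceeds $M_i/4$ with probability at most $n_i^{-3}$.

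In the market of size $n_i$, consider the scores and shocks that come from a component of index above $i$, or that come from a component of index below $i$ and exceed $M_i/4$. Replace each such score by an independent uniform variable on $[0,1]$, and each such shock by $0$.

There are $4n_i^2$ variables, so nothing is replaced with probability $1-O(1/n_i)$. The modified laws have the form considered in Section D.1, and the conclusion follows. ∎

### D.3 Proof of Corollary 1

Here $p=1/2$. Since $1/n\le\rho\le n^{-1/4}$, we have $(1-o(1))\sqrt{L/2}\le b\le\sqrt{2L}$.

For $z\ge1$, the Student tail satisfies $\mathbb P\{A>z\}\asymp z^{-\nu}$. For $z\ge0$, the normal tail satisfies $\mathbb P\{B>b+z\mid B>b\}\le e^{-z^2/2}$. A sum exceeds $z$ only if one of its two terms exceeds $z/2$. It does exceed $z$ if one term exceeds $z$ and the other is non-negative. Applying this to $B+A$ and to $(B-b)+A$ gives

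$$h(z)\asymp z^{-\nu},\qquad g(b+z)\asymp z^{-\nu}\qquad(z\ge1), \tag{9}$$

with constants depending only on $\nu$.

It follows that $u_*-b\asymp(L\log L)^{1/\nu}$, which is $o(\sqrt L)$ because $\nu>2$. Hence $m\asymp dL^{-\nu/2}$.

In the first range, $\log(d/L^2)\ge\delta\log L$, so the second alternative of Theorem 1 holds if $c_1$ is small. In the third range, $d\ge L^{2+\delta'}$ for a fixed $\delta'\in(0,1)$, and the first alternative holds if $c_2$ is large.

For the middle range, apply Theorem 2 with its parameter $\delta$ equal to $1/2$, and with $v_0=v=\sqrt L/4$ and $u=2b$.

- We have $g(v_0)\ge\mathbb P\{A>v_0-b\}\to1$ and $\mathbb P\{B>v\}=n^{-1/32-o(1)}$. This gives condition 1.
- For $z\ge2b$, we have $z-b\ge z/2$, so (9) gives $g(z)=O(h(z))$. Also $dh(u)\asymp dL^{-\nu/2}$ and $\log d=O(\log L)$. So condition 2 holds if $c_2$ is large.
- We have $dh(v_0)\asymp dL^{-\nu/2}$, so condition 3 holds if $c_1$ is small. ∎
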